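\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
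\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Equilibria of Mean-Field Stochastic Linear-Quadratic Problems:
A Short Proof of a Theorem of Wang and Yong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wang and Yong constructed an equilibrium feedback strategy for a linear-quadratic control problem involving both the expectation and a conditional expectation of the state. They solved the underlying Riccati system by passing to the limit in a sequence of differential games. We prove their theorem directly. The system is solved by ODE continuation, and the equilibrium property is read from an exact formula for the cost of a deviation. The assumptions are those of the December 2026 revision of their paper: bounded deterministic data, possibly nonhomogeneous, a uniformly positive definite control weight, and positive semi-definite partial sums of the state weights. Their pre-committed and na\"ive solutions are recovered as well.

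\medskip
\noindent{\bf Key words.} mean-field control, time-inconsistency, equilibrium Riccati equation, completion of squares.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N80, 93E20.

\section{Introduction}

Fix $T>0$ and a scalar Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. Write $\E_t=\E[\,\cdot\,|\cF_t]$. Let $\sD$ be the set of pairs $(t,\xi)$ with $t\in[0,T)$ and $\xi\in L^2_{\cF_t}(\Omega;\R^n)$, and let $\sU[t,T]$ be the space of progressively measurable, square-integrable, $\R^m$-valued processes on $[t,T]$. An initial pair $(t,\xi)\in\sD$ and a control $u\in\sU[t,T]$ determine a state $X$ through
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+\bar A\E_t[X]+\tilde A\E[X]+Bu+b\big\}ds\\
&\quad+\big\{CX+\bar C\E_t[X]+\tilde C\E[X]+Du+\sigma\big\}dW(s),\qquad s\in[t,T],\\
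X(t)&=\xi.
\end{aligned}\right.
\end{equation}
The coefficients are deterministic functions of $s$, and this argument is usually omitted. Seen from time $t$, a state-control pair has the cost
\begin{align}
\cJ_t(X,u)=\E\Big[&\int_t^T\Big(\lan QX,X\ran+\lan\bar Q\E_t[X],\E_t[X]\ran+\lan\tilde Q\E[X],\E[X]\ran\nonumber\\
&\qquad+\lan Ru,u\ran+2\lan q,X\ran+2\lan\rho,u\ran\Big)ds+\lan GX(T),X(T)\ran+2\lan g,X(T)\ran\nonumber\\
&+\lan\bar G\E_t[X(T)],\E_t[X(T)]\ran+\lan\tilde G\E[X(T)],\E[X(T)]\ran\Big].\label{cost}
\end{align}

{\bf Problem (MF-SLQ).} Given $(t,\xi)\in\sD$, minimize $\cJ_t(X,u)$ over $u\in\sU[t,T]$, subject to \eqref{state}.

\medskip

Without the operator $\E_t$, problems of this type were solved by Yong \cite{Y13}. With it, a plan that is optimal at time $t$ may cease to be optimal later. Following Strotz \cite{S}, one then distinguishes pre-committed, na\"ive, and equilibrium solutions. For continuous-time formulations, see Chen--Zhou \cite{CZ} on na\"ive solutions, and Ekeland--Lazrak \cite{EL}, Hu--Jin--Zhou \cite{HJZ}, Bj\"ork--Khapko--Murgoci \cite{BKM}, and Yong \cite{Y17} on equilibria.

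Wang--Yong \cite{WY25} found all three solutions of Problem (MF-SLQ) when $b,\sigma,q,\rho,g$ vanish, each state weight is positive semi-definite, and $R$ is uniformly positive definite. Their revision \cite{WY26} admits the nonhomogeneous terms and weakens the sign conditions to (H2) below. The principal result is the equilibrium theorem, and both versions reach it by the multi-person differential game method of \cite{Y17}. In \cite{WY25}, backward induction over a partition produces four Lyapunov and three Riccati equations. Three comparison equations bound their solutions uniformly in the partition, the Arzel\`a--Ascoli theorem gives a limit, and a first-order expansion of the cost verifies the equilibrium property.

Partitions have been avoided in several related problems. T.~Wang \cite{W20} characterized closed-loop equilibria variationally, arriving at a Riccati system that in general differs from that of \cite{Y17}. Closest to our method are Ma--Wang \cite{MW}, on weights that depend on the initial time, and L\"u--Ma--Wang \cite{LMW25}, on forward-backward systems. They bound the equilibrium value function a priori, and then solve their nonlocal equations by Picard iteration and mollification. Continuation from a priori bounds is also used for Stackelberg games in \cite{LMW26}.

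We give a short proof of the Wang--Yong theorem in the setting of \cite{WY26}, which contains that of \cite{WY25}. It rests on two observations.

\begin{enumerate}[(i)]
\item The equilibrium system is a finite-dimensional ODE for three matrices $\Gamma_1,\Gamma_2,\Gamma_3$. In the equations for $\Gamma_2$ and $\Gamma_3$, the nonlinear term has a favorable sign. The matrices $\Gamma_1$ and $\Gamma_2$ represent two costs of the same deterministic trajectory, which gives $\Gamma_1\le K(I+\Gamma_2)$. Gr\"onwall's inequality then excludes blow-up.

\item For a deviation on $[t,t+\e)$, the change in cost is exactly the integral over that interval of a square plus a quadratic form in $X-\E_t[X]$. The process $X-\E_t[X]$ starts from zero, so the quadratic form contributes $o(\e)$.
\end{enumerate}

Thus the equilibrium system is never approximated, and no backward stochastic equation is needed. Beyond It\^o calculus and the solvability of ordinary linear SDEs, we quote only the existence and continuation theorem for ODEs.

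The theorems are due to Wang and Yong, and the individual tools also have precedents. The orthogonal splitting of the state comes from \cite{Y13}, \cite[Lemma 2.4]{Y17}, and \cite{WY25,WY26}. The pre-committed case of our cost formula is \cite[(2.21)--(2.22)]{WY26}. Discarding the nonlinear term of a Riccati equation is classical; for equilibrium equations it is done in \cite[Proposition 3.1]{MW} and, on partitions, in \cite[Section 4]{WY25}. The latter also uses the discrete form of $\Gamma_1\le\Gamma_2$, which holds when $\bar Q,\bar G\ge0$. Our detailed comparisons refer to \cite{WY25}. The revision reports uniform bounds for the discretized equations under (H2), so we claim no priority for the bounds themselves.

Section \ref{sec:main} contains the statements. Na\"ive controls are treated in Section \ref{sec:naive}. Sections \ref{sec:ode} and \ref{sec:ver} carry out (i) and (ii). The cost formula and the pre-committed theorem are proved in the Appendix.

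\section{The Main Results}\label{sec:main}

Let $\Sy^n$ and $\Sy^n_+$ be the sets of symmetric and of positive semi-definite $n\times n$ matrices. For symmetric $S$, put $|x|_S^2=\lan Sx,x\ran$. For each $F\in\{A,C,Q,G\}$, set
$$F_1=F,\qquad F_2=F+\bar F,\qquad F_3=F+\bar F+\tilde F.$$
We use the following assumptions.

\medskip
\noindent{\bf (H1)} The functions $A,\bar A,\tilde A,C,\bar C,\tilde C$ (valued in $\R^{n\times n}$), $B,D$ (in $\R^{n\times m}$), and $b,\sigma$ (in $\R^n$) are deterministic, measurable, and essentially bounded on $[0,T]$.

\medskip
\noindent{\bf (H2)} So are $Q,\bar Q,\tilde Q$ (in $\Sy^n$), $R$ (in $\Sy^m$), $q$ (in $\R^n$), and $\rho$ (in $\R^m$). Further, $G,\bar G,\tilde G\in\Sy^n$, $g\in\R^n$, and for some $\delta>0$, almost everywhere,
$$R\ge\delta I,\qquad Q_i\ge0,\qquad G_i\ge0,\qquad i=1,2,3.$$

After a change on a null set, these bounds hold at every $s$. Solutions of ODEs are understood to be absolutely continuous. The letter $K$ denotes constants that depend only on the data, unless stated otherwise.

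Taking $\E$ and $\E_t$ in \eqref{state} gives linear ODEs for $\E[X]$ and $\E_t[X]$. Once these are solved, \eqref{state} is an ordinary linear SDE. It therefore has a unique continuous adapted solution with $\E\sup_s|X(s)|^2<\infty$. The same applies to the closed-loop equations below.

When $t$ is fixed, we split any square-integrable random vector $Y$ into
\begin{equation}\label{split}
Y_1=Y-\E_t[Y],\qquad Y_2=\E_t[Y]-\E[Y],\qquad Y_3=\E[Y].
\end{equation}
These are mutually orthogonal projections, and they commute with deterministic matrices. Hence $\E|Y|_S^2=\sum_i\E|Y_i|_S^2$ for every deterministic symmetric $S$.

To a triple $M=(M_1,M_2,M_3)\in(\Sy^n)^3$ with $N:=R+D^\top M_1D>0$, we attach
\begin{align*}
\Theta_i&=-N^{-1}(B^\top M_i+D^\top M_1C_i),\\
L_i[S]&=S(A_i+B\Theta_i)+(A_i+B\Theta_i)^\top S+(C_i+D\Theta_i)^\top M_1(C_i+D\Theta_i)+\Theta_i^\top R\Theta_i,
\end{align*}
for $i=1,2,3$ and $S\in\Sy^n$. For all $x\in\R^n$ and $v\in\R^m$,
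\begin{equation}\label{square}
2\lan M_ix,A_ix+Bv\ran+|C_ix+Dv|_{M_1}^2+|v|_R^2=\lan L_i[M_i]x,x\ran+|v-\Theta_ix|_N^2.
\end{equation}
Indeed, as a polynomial in $v$, the left side has quadratic part $|v|_N^2$, is stationary at $v=\Theta_ix$, and equals $\lan L_i[M_i]x,x\ran$ there. Taking $v=0$ gives
\begin{equation}\label{zero}
L_i[M_i]=M_iA_i+A_i^\top M_i+C_i^\top M_1C_i-\Theta_i^\top N\Theta_i.
\end{equation}
Both Riccati systems of this paper are drawn from the following equations on $[0,T]$:
\begin{align}
\dot M_i+L_i[M_i]+Q_i&=0,\qquad M_i(T)=G_i,\qquad i=1,2,3,\tag{R$_i$}\\
\dot M_1+L_2[M_1]+Q_1&=0,\qquad M_1(T)=G_1.\tag{E}
\end{align}
The {\it pre-committed system} is (R$_1$), (R$_2$), (R$_3$). The {\it equilibrium system} is (E), (R$_2$), (R$_3$).

Given $M\in C([0,T];\Sy^n_+)^3$, define $\theta,\eta,c$ as in \cite[(2.16)--(2.18)]{WY26}:
\begin{equation}\label{affine}
\left\{\begin{aligned}
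&\theta=-N^{-1}(B^\top\eta+D^\top M_1\sigma+\rho),\\
&\dot\eta+A_3^\top\eta+M_3b+C_3^\top M_1\sigma+q=\Theta_3^\top N\theta,&&\eta(T)=g,\\
&\dot c+2\lan\eta,b\ran+|\sigma|_{M_1}^2=|\theta|_N^2,&&c(T)=0.
\end{aligned}\right.
\end{equation}
This is a linear ODE for $\eta$ followed by an integration, so it has a unique solution, which is bounded. The solution is zero if $b,\sigma,q,\rho,g$ vanish. Finally, put
\begin{align*}
\mathbf\Psi_tX&=\Theta_1X_1+\Theta_2X_2+\Theta_3X_3+\theta\\
&=\Theta_1X+(\Theta_2-\Theta_1)\E_t[X]+(\Theta_3-\Theta_2)\E[X]+\theta,\\
V(t,\xi)&=\E\big|\xi-\E[\xi]\big|_{M_2(t)}^2+\big|\E[\xi]\big|_{M_3(t)}^2+2\lan\eta(t),\E[\xi]\ran+c(t).
\end{align*}

Our cost formula uses only the two equations that the systems share. It concerns the dynamics
\begin{equation}\label{general}
\begin{aligned}
dX&=(\cA X_1+A_2X_2+A_3X_3+Bu+b)\,ds\\
&\quad+(\cC X_1+C_2X_2+C_3X_3+Du+\sigma)\,dW,\qquad X(t)=\xi,
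\end{aligned}
\end{equation}
where $\cA,\cC$ are arbitrary bounded measurable deterministic matrix functions. Equation \eqref{state} is the case $(\cA,\cC)=(A,C)$.

\begin{lemma}\label{lem}
Assume {\rm(H1)--(H2)}. Let $M:[0,T]\to(\Sy^n_+)^3$ be Lipschitz and satisfy {\rm(R$_2$), (R$_3$)}, and $M_1(T)=G_1$. If $(t,\xi)\in\sD$, $u\in\sU[t,T]$, and $X$ solves \eqref{general}, then
\begin{equation}\label{formula}
\cJ_t(X,u)=V(t,\xi)+\int_t^T\E\Big[\cR+|u_2-\Theta_2X_2|_N^2+|u_3-\Theta_3X_3-\theta|_N^2\Big]ds,
\end{equation}
where
$$\cR=\lan(\dot M_1+Q_1)X_1,X_1\ran+2\lan M_1X_1,\cA X_1+Bu_1\ran+|\cC X_1+Du_1|_{M_1}^2+|u_1|_R^2.$$
At times when $(\cA,\cC)=(A,C)$, the integrand in \eqref{formula} equals
\begin{equation}\label{defect}
\E\Big[|u-\mathbf\Psi_tX|_N^2+\lan\Lambda X_1,X_1\ran\Big],\qquad\Lambda:=\dot M_1+L_1[M_1]+Q_1.
\end{equation}
\end{lemma}

The proof is one application of It\^o's formula; see Appendix A1.

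\subsection{Pre-committed Solutions}

\begin{theorem}\label{thm:pre}
Under {\rm(H1)--(H2)}, the pre-committed system has a unique solution $P\in C([0,T];\Sy^n_+)^3$. Take $M=P$. For every $(t,\xi)\in\sD$, Problem {\rm(MF-SLQ)} has exactly one optimal pair $(X^*,u^*)$. It satisfies $u^*=\mathbf\Psi_tX^*$, and its cost is $V(t,\xi)$.
\end{theorem}

By \eqref{zero}, $P$ is the triple $(P,\Pi,\Phi)$ of \cite[Theorem 2.5]{WY25}. The proof is in Appendix A2.

\subsection{Na\"ive Solutions}

A {\it feedback strategy} is a triple $(\Psi_1,\Psi_2,\psi)$ of bounded measurable deterministic functions, valued in $\R^{m\times n}\times\R^{m\times n}\times\R^m$. Its {\it closed-loop system} is
\begin{equation}\label{closed}
\left\{\begin{aligned}
dX&=\big\{A_2X+\tilde A\E[X]+Bu+b\big\}ds+\big\{C_2X+\tilde C\E[X]+Du+\sigma\big\}dW,\\
u&=\Psi_1X+\Psi_2\E[X]+\psi.
\end{aligned}\right.
\end{equation}
Here the conditioning time is continually updated, so that $\E_t[X(s)]$ has become $X(s)$. The first line is \eqref{general} with $(\cA,\cC)=(A_2,C_2)$.

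\begin{definition}
Let $(0,\xi)\in\sD$, and let $\Delta=\{0=t_0<\dots<t_\ell=T\}$ have mesh $\|\Delta\|$. Starting from $X_\Delta(0)=\xi$, let $(X_\Delta,u_\Delta)$ follow, from $t_k$ to $t_{k+1}$, the optimal pair for $(t_k,X_\Delta(t_k))$. A feedback strategy is {\it na\"ive} if, for every $\xi$, the solution $(\widehat X,\widehat u)$ of \eqref{closed} with $\widehat X(0)=\xi$ satisfies $\E\int_0^T|u_\Delta-\widehat u|^2ds\to0$ as $\|\Delta\|\to0$.
\end{definition}

\begin{theorem}\label{thm:naive}
Under {\rm(H1)--(H2)}, the strategy $(\Theta_2,\Theta_3-\Theta_2,\theta)$ computed from $M=P$ is na\"ive.
\end{theorem}

This contains \cite[Theorem 2.9]{WY25} and is proved in Section \ref{sec:naive}.

\subsection{Equilibrium Solutions}

Fix a feedback strategy. Given $(t,\xi)\in\sD$ and $v\in\sU[t,T]$, let $X$ solve \eqref{state} with control $v$. For $0\le\e\le T-t$, let $(X^\e,u^\e)$ equal $(X,v)$ on $[t,t+\e)$, and let it solve \eqref{closed} on $[t+\e,T]$ with $X^\e(t+\e)=X(t+\e)$. In particular, $(X^0,u^0)$ is the closed-loop pair started from $(t,\xi)$.

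\begin{definition}\label{def:eq}
The strategy is an {\it equilibrium} if
\begin{equation}\label{liminf}
\liminf_{\e\downarrow0}\frac{\cJ_t(X^\e,u^\e)-\cJ_t(X^0,u^0)}{\e}\ge0
\end{equation}
for every $(t,\xi)\in\sD$ and every time-independent control $v\in L^2_{\cF_t}(\Omega;\R^m)$.
\end{definition}

\begin{remark}
This is \cite[Definition 2.11]{WY26}. The definition in \cite{WY25} tests only those $\xi$ that lie on a closed-loop trajectory started at time $0$. In both versions the cost of a deviation is evaluated along $X^\e$; see \cite[(5.1)--(5.2)]{WY25}.
\end{remark}

\begin{theorem}\label{thm:eq}
Under {\rm(H1)--(H2)}, the equilibrium system has a unique solution $\Gamma\in C([0,T];\Sy^n_+)^3$, and the strategy $(\Theta_2,\Theta_3-\Theta_2,\theta)$ computed from $M=\Gamma$ is an equilibrium. In fact, for all $(t,\xi)\in\sD$, $v\in\sU[t,T]$, and $0\le\e\le T-t$,
\begin{equation}\label{exact}
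\cJ_t(X^\e,u^\e)=V(t,\xi)+\E\int_t^{t+\e}\Big(|v-\mathbf\Psi_tX|_N^2+\lan\Lambda X_1,X_1\ran\Big)ds,
\end{equation}
where $\Lambda=L_1[\Gamma_1]-L_2[\Gamma_1]$ is bounded, and \eqref{liminf} holds for every such $v$.
\end{theorem}

This contains \cite[Theorem 2.12]{WY25}. In the notation used there, $(\Gamma_1,\Gamma_2,\Gamma_3)$ is $(\Gamma,\bar\Gamma,\tilde\Gamma)$, while $\Theta_1=\Psi^\dag$, $\Theta_2=\Psi_1^\dag$, and $\Theta_3=\Psi_1^\dag+\Psi_2^\dag$. Solvability is proved in Section \ref{sec:ode}, and the remaining assertions in Section \ref{sec:ver}.

\section{Convergence of Na\"ive Controls}\label{sec:naive}

We deduce Theorem \ref{thm:naive} from Theorem \ref{thm:pre}. The argument is a condensed form of \cite[Section 3]{WY25}, and the later sections do not use it. Here $K$ may depend on $\xi$, but not on $\Delta$.

For $s\in[t_k,t_{k+1})$, put $e(s)=X_\Delta(s)-\E_{t_k}[X_\Delta(s)]$. By Theorem \ref{thm:pre}, the differences $Y=X_\Delta-\widehat X$ and $w=u_\Delta-\widehat u$ satisfy $Y(0)=0$ and
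\begin{align*}
w&=\Theta_2Y+(\Theta_3-\Theta_2)\E[Y]+(\Theta_1-\Theta_2)e,\\
dY&=\big\{A_2Y+\tilde A\E[Y]+Bw-\bar Ae\big\}ds+\big\{C_2Y+\tilde C\E[Y]+Dw-\bar Ce\big\}dW.
\end{align*}
The drift and diffusion of $\widehat X$ have bounded second moments, so $\E|\widehat X(s)-\widehat X(t_k)|^2\le K\|\Delta\|$. Since $\E_{t_k}$ gives the best $\cF_{t_k}$-measurable approximation in $L^2$,
$$\E|e(s)|^2\le\E|X_\Delta(s)-\widehat X(t_k)|^2\le2\E|Y(s)|^2+K\|\Delta\|.$$
Hence $\E|Y(s)|^2\le K\int_0^s(\E|Y(r)|^2+\|\Delta\|)\,dr$. Gr\"onwall's inequality gives $\E|Y(s)|^2\le K\|\Delta\|$, and therefore $\E|w(s)|^2\le K\|\Delta\|$. \qed

\section{Construction of Equilibrium Solutions: A Continuation Approach}\label{sec:ode}

We use Carath\'eodory's theorem \cite[Section I.5]{H} in the following form. Let $\cO$ be open in a Euclidean space. Suppose that $f(s,z)$ is measurable in $s\in[0,T]$, and is bounded and Lipschitz in $z$ on each compact subset of $\cO$, uniformly in $s$. Then $\dot z=f(s,z)$, with $z(T)\in\cO$ prescribed, has a unique maximal solution. If this solution stays in a compact subset of $\cO$, it exists on all of $[0,T]$.

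\begin{proposition}\label{prop}
Under {\rm(H1)--(H2)}, the pre-committed system and the equilibrium system each have a unique solution in $C([0,T];\Sy^n_+)^3$. These solutions are Lipschitz.
\end{proposition}

\begin{proof}
Choose $\gamma>0$ with $\gamma D^\top D\le\frac\delta2I$. On the open set $\cO=\{M\in(\Sy^n)^3:M_1>-\gamma I\}$ we have $N\ge\frac\delta2I$, so Carath\'eodory's theorem applies to either system. This gives uniqueness, and a maximal solution $M$ on an interval $\cI$ containing $T$. It remains to show that $0\le M_i\le KI$ on $\cI$, for then $\cI=[0,T]$ and $\dot M$ is bounded.

\smallskip
{\bf Positivity.} Fix $t\in\cI$ and $x\in\R^n$. On $[t,T]$ the functions $\Theta_i$ are bounded. Thus either of (R$_1$) and (E) implies
$$\dot M_1+M_1\cA+\cA^\top M_1+\cC^\top M_1\cC\le0$$
with bounded $\cA,\cC$. Let $dY=\cA Y\,ds+\cC Y\,dW$ and $Y(t)=x$. It\^o's formula gives $|x|_{M_1(t)}^2\ge\E|Y(T)|_{G_1}^2\ge0$. So $M_1\ge0$ on $\cI$. Now (R$_2$) and (R$_3$) give inequalities of the same form for $M_2$ and $M_3$, with $\cC=0$. Hence $M_2,M_3\ge0$.

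\smallskip
{\bf Linear growth.} Whenever (R$_i$) holds, \eqref{zero} gives
$$-\dot M_i\le M_iA_i+A_i^\top M_i+C_i^\top M_1C_i+Q_i.$$
The norm of a positive semi-definite matrix is at most its trace, so
\begin{equation}\label{trace}
-\frac{d}{ds}\tr M_i\le K(1+\tr M_1+\tr M_i).
\end{equation}
For the pre-committed system, we sum over $i=1,2,3$ and conclude by Gr\"onwall's inequality. For the equilibrium system, we sum over $i=2,3$ and conclude in the same way, once we know that
\begin{equation}\label{compare}
M_1\le K(I+M_2)\quad\hbox{on }\cI.
\end{equation}

{\bf Proof of \eqref{compare}.} Fix $t\in\cI$ and $x\in\R^n$, and solve
$$\dot y=A_2y+Bv,\qquad v=\Theta_2y,\qquad y(t)=x.$$
Both (E) and (R$_2$) are written with the operator $L_2$. Integrating the derivative of $|y|_{M_i}^2$ therefore yields
\begin{equation}\label{two}
|x|_{M_i(t)}^2=|y(T)|_{G_i}^2+\int_t^T\Big(|y|_{Q_i}^2+|C_2y+Dv|_{M_1}^2+|v|_R^2\Big)ds,\qquad i=1,2.
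\end{equation}
All terms are nonnegative, so $\delta\int_t^T|v|^2ds\le|x|_{M_2(t)}^2$. When we subtract the two identities, the terms containing $v$ cancel, and
$$|x|_{M_1(t)}^2-|x|_{M_2(t)}^2\le K\sup_{[t,T]}|y|^2\le K\Big(|x|^2+\int_t^T|v|^2ds\Big)\le K\Big(|x|^2+|x|_{M_2(t)}^2\Big).$$
The middle step is Gr\"onwall's inequality for $\dot y=A_2y+Bv$, with $v$ regarded as an input. Its constant involves only $A_2$, $B$, and $T$, and not $\Theta_2$. This proves \eqref{compare}.
\end{proof}

\begin{remark}
Under the original assumptions of \cite{WY25}, we have $Q_1\le Q_2$ and $G_1\le G_2$. Then \eqref{two} gives $M_1\le M_2$ at once, and the last estimate is unnecessary.
\end{remark}

\section{Verification of Local Optimality}\label{sec:ver}

We finish the proof of Theorem \ref{thm:eq}. Let $M=\Gamma$ be the solution of the equilibrium system given by Proposition \ref{prop}. The pair $(X^\e,u^\e)$ solves \eqref{general}, with $(\cA,\cC)=(A,C)$ before time $t+\e$ and $(\cA,\cC)=(A_2,C_2)$ afterwards. So Lemma \ref{lem} applies. Throughout, the splitting \eqref{split} is taken at the fixed time $t$.

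After time $t+\e$, the feedback law reads
$$u^\e_1=\Theta_2X^\e_1,\qquad u^\e_2=\Theta_2X^\e_2,\qquad u^\e_3=\Theta_3X^\e_3+\theta.$$
Both squares in \eqref{formula} then vanish, and by (E),
$$\cR=\big\lan(\dot\Gamma_1+L_2[\Gamma_1]+Q_1)X^\e_1,X^\e_1\big\ran=0.$$
Before time $t+\e$, we have $(X^\e,u^\e)=(X,v)$. The integrand is then \eqref{defect}, and (E) shows that $\Lambda=L_1[\Gamma_1]-L_2[\Gamma_1]$, which is bounded. This proves \eqref{exact}. In particular, $\cJ_t(X^0,u^0)=V(t,\xi)$.

Since $\xi$ is $\cF_t$-measurable, $\E|X_1(s)|^2\le\E|X(s)-\xi|^2$. Dropping the square in \eqref{exact}, we obtain
$$\frac{\cJ_t(X^\e,u^\e)-\cJ_t(X^0,u^0)}{\e}\ge-K\sup_{t\le s\le t+\e}\E|X(s)-\xi|^2.$$
The process $X$ does not depend on $\e$, is continuous in $L^2$, and starts from $\xi$. The right side therefore tends to $0$, which proves \eqref{liminf}. \qed

\begin{remark}
The last step uses only a bound on $\Lambda$. It therefore applies at every $t\in[0,T)$, whether or not $t$ is a Lebesgue point of the coefficients.
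\end{remark}

\section{Conclusions}

The pre-committed and equilibrium systems differ only in their first equation, where $L_1$ is replaced by $L_2$. For solvability, this change requires the single extra estimate \eqref{compare}. For verification, it leaves the single extra term $\lan\Lambda X_1,X_1\ran$, which vanishes at the moment of deviation.

We have stayed within (H1)--(H2), and the uniqueness proved in Theorem \ref{thm:eq} is that of the Riccati solution, as in \cite{WY25}. Random coefficients and weights depending on the initial time are not covered, since the Riccati system is then in general no longer a finite-dimensional ODE.

\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{lem}}

Let $Z$ be the diffusion coefficient in \eqref{general}. Its components are
$$Z_1=\cC X_1+Du_1,\qquad Z_2=C_2X_2+Du_2,\qquad Z_3=C_3X_3+Du_3+\sigma.$$
Applying $\E_t$ and $\E$ to \eqref{general} gives
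$$dX_1=(\cA X_1+Bu_1)\,ds+Z\,dW,\qquad\dot X_2=A_2X_2+Bu_2,\qquad\dot X_3=A_3X_3+Bu_3+b.$$
Define
$$\varphi(s)=\sum_{i=1}^3\E|X_i(s)|_{M_i(s)}^2+2\lan\eta(s),X_3(s)\ran+c(s).$$
Since $X_1(t)=0$, we have $\varphi(t)=V(t,\xi)$. By orthogonality, $\varphi(T)$ is the expected terminal cost in \eqref{cost}, and the expected running cost is
$$h=\sum_{i=1}^3\E\big[|X_i|_{Q_i}^2+|u_i|_R^2\big]+2\lan q,X_3\ran+2\lan\rho,u_3\ran.$$
We compute $\varphi$ by It\^o's formula. The stochastic integral has mean zero, because $\E\sup_s|X_1|^2$ and $\E\int_t^T|Z|^2ds$ are finite. The second-order term is $\E|Z|_{M_1}^2=\sum_i\E|Z_i|_{M_1}^2$. Thus $\cJ_t(X,u)=V(t,\xi)+\int_t^T(\dot\varphi+h)\,ds$, where
\begin{align*}
\dot\varphi+h&=\E[\cR]+\sum_{i=2}^3\E\Big[\lan(\dot M_i+Q_i)X_i,X_i\ran+2\lan M_iX_i,A_iX_i+Bu_i\ran\\
&\hspace{42mm}+|C_iX_i+Du_i|_{M_1}^2+|u_i|_R^2\Big]\\
&\quad+2\lan\dot\eta+A_3^\top\eta+M_3b+C_3^\top M_1\sigma+q,\,X_3\ran\\
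&\quad+2\lan B^\top\eta+D^\top M_1\sigma+\rho,\,u_3\ran+\dot c+2\lan\eta,b\ran+|\sigma|_{M_1}^2.
\end{align*}
By \eqref{square} and (R$_i$), the $i$th bracket in the sum equals $|u_i-\Theta_iX_i|_N^2$. By \eqref{affine}, the last two lines add up to
$$-2\lan N\theta,\,u_3-\Theta_3X_3\ran+|\theta|_N^2.$$
Together with the bracket for $i=3$, this is $|u_3-\Theta_3X_3-\theta|_N^2$, and \eqref{formula} follows.

If $(\cA,\cC)=(A,C)$, then \eqref{square} with $i=1$ gives $\cR=|u_1-\Theta_1X_1|_N^2+\lan\Lambda X_1,X_1\ran$. The three vectors being squared are the components of $u-\mathbf\Psi_tX$, so orthogonality yields \eqref{defect}. \qed

\subsection*{A2: Proof of Theorem \ref{thm:pre}}

Proposition \ref{prop} supplies $P$. For $M=P$, equation (R$_1$) says that $\Lambda=0$. By Lemma \ref{lem}, every pair satisfying \eqref{state} has the cost
$$\cJ_t(X,u)=V(t,\xi)+\E\int_t^T|u-\mathbf\Psi_tX|_N^2\,ds.$$
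Since $N\ge\delta I$, the integral is nonnegative and vanishes exactly when $u=\mathbf\Psi_tX$. Substituting this relation into \eqref{state} gives a linear equation of the same type, which has exactly one solution. \qed

\end{document}
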